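\documentclass[10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\wP}{w_{\rm p}}
\newcommand{\wF}{w_{\rm f}}
\newcommand{\wD}{w_{\rm d}}

\begin{document}
\title{De-anonymizing scale-free social networks without seeds\\ at vanishing correlation: the critical degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two anonymous graphs are sampled from a power-law Chung--Lu network with $n$ users and exponent $2<\beta<3$, each keeping an edge with probability $s$. We let $s$ vanish at any rate, assuming that the model parameters are known and that the common edges have bounded average degree. We determine, up to logarithmic factors, the expected degree at which users become identifiable. Above it, an algorithm without seeds identifies every user and makes no error. Below it, no estimator identifies a positive fraction of the users of a given order of degree. The algorithm runs in polynomial time except in an explicit window of parameters, where it needs exhaustive search or seeds. For constant average degree, maximum degree of order $\sqrt n$ and $s=n^{-a}$, the critical degree is $n^{\chi+o(1)}$ with $\chi=\min\{\frac{2a}{3-\beta},(5\beta-8)a,\frac{2+a}{2\beta-1}\}$, and the time is polynomial if $a<1/10$ or $\beta\ge 13/5$. For average degree $n^{2a}$, maximum degree $n^{1/2+a}$ and $0\le a<1/8$, the algorithm identifies $\Theta(n)$ users in polynomial time.
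\end{abstract}

\section{Introduction}

Removing the names from a social network does not make its users anonymous. An attacker who holds a second network on the same population can often link the two from their structure alone \cite{NS}. In the standard model of this attack \cite{PG}, each observed network keeps every true relationship independently with probability $s$. The attacker may also know a few correctly linked users, called seeds.

Chiasserini, Garetto and Leonardi \cite{CGL} studied the case where the true network is a Chung--Lu graph with power-law exponent $2<\beta<3$ and $s$ is constant. Building on percolation graph matching \cite{YG}, they showed that $\Theta(n)$ users can be matched without errors from $n^{1/2+\epsilon}$ random seeds, or from $n^\epsilon$ seeds of suitable degree. Bringmann, Friedrich and Krohmer \cite{BFK} obtained quasilinear time with $n^\epsilon$ high-degree seeds. Yu, Xu and Lin \cite{YXL} reduced the number of random seeds to order $(\log n)^{4-\beta}$, again for constant $s$.

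Without seeds, R\'acz and Sridhar \cite{RS} and Vassaux \cite{V} give information-theoretic guarantees for inhomogeneous graphs. In particular, \cite{V} shows that a positive fraction of an infinite-variance Chung--Lu graph can be aligned at every constant $s$, by an estimator that optimizes over all permutations. The polynomial-time algorithm of Ding, Fei and Wang \cite{DFW} requires correlation $1-O(\log^{-2}n)$ and minimum expected degree $\Omega(\log^2 n)$.

{\bf Contribution}. We drop two hypotheses of \cite{CGL}, the seeds and the constant value of $s$, and we prove a converse. The correlation between the two copies of an edge is at most $s$, which may now be polynomially small. Let $\bar w$ be the average degree of the true network, with $s^2\bar w=O(1)$, and let $W$ be its largest expected degree. We find an explicit critical degree $w^*$ with the following properties.

\noindent (i) All users whose expected degree exceeds $w^*$ by a polylogarithmic factor are identified, without seeds or errors (Theorem \ref{th:main}). The time is polynomial whenever $W\ge s^{-5}\log^{14}n$. For constant $\bar w$ and $\beta\ge13/5$ it is always polynomial.

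\noindent (ii) At degrees a polylogarithmic factor below $w^*$, almost all users remain anonymous, even against an attacker with unlimited computing power and polynomially many seeds (Theorem \ref{th:conv} gives the number allowed).

\noindent (iii) The conclusion of \cite{CGL,YXL}, namely $\Theta(n)$ matches and no errors in polynomial time, holds with no seeds. It persists for $s=n^{-a}$, $a<1/8$, if $\bar w=s^{-2}$ and $W=\sqrt{n\bar w}$ (Corollary \ref{cor:linear}).

Several ingredients come from earlier work. Slicing by degree and cascading through the slices are from \cite{CGL}. Ranking the largest degrees is classical; see \cite{DCKG}. Comparing the degrees of neighbors is the idea behind degree profiles \cite{DMWX}, and \cite{DFW} suggested using such profiles to start a seeded algorithm on Chung--Lu graphs. Our exhaustive step is a $k$-core estimator \cite{CKMP,RS}. The converse builds on the conditional second moment over edge orbits of Wu, Xu and Yu \cite{WXY}, in the form given by Feng \cite{F}, who conditions on a forest and counts unlabeled forests. Those two papers concern detection in Erd\H{o}s--R\'enyi graphs. Here we bound recovery inside one slice, possibly of size $o(n)$, while heavier users may be identifiable and all expected degrees are distinct. To handle distinct degrees we borrow local moment matching from statistics \cite{WY,HJW}.

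\section{Model and matching algorithm}

\subsection{Basic assumptions}
Fix $2<\beta<3$, and write $\ell=\log n$ and $\Lambda=n\bar w$. The parameters $s\in(0,1]$, $\bar w$ and $W$ may depend on $n$. We assume throughout that
\begin{equation}\label{ass}
\bar w=\Omega(1),\qquad s^2\bar w=O(1),\qquad \bar w\ll W\le\sqrt\Lambda .
\end{equation}
As in \cite{CGL,YXL}, vertex $i\in[n]$ has weight
\[
w_i=\kappa\Big(\frac{n}{i+i_0}\Big)^{\frac1{\beta-1}},\qquad
\kappa=\bar w\,\frac{\beta-2}{\beta-1},\qquad i_0=n\Big(\frac{\kappa}{W}\Big)^{\beta-1},
\]
so that $w_1\le W$ and $w_1\sim W$. The true graph contains each edge $ij$ independently with probability $p_{ij}=w_iw_j/\Lambda$. Each of $G_1$ and $G_2$ keeps every true edge with probability $s$, all choices being independent. The graph of common edges is $H=G_1\cap G_2$. Its edges are independent, with probabilities $s^2p_{ij}$.

\subsection{Problem definition}
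The attacker knows $n,\beta,\bar w,W,s$ and observes $\pi_1G_1$ and $\pi_2G_2$, where $\pi_1,\pi_2$ are independent uniform permutations. An estimator outputs a partial injection between the two vertex sets. It identifies $i$ if it sends $\pi_1(i)$ to $\pi_2(i)$. When analyzing our algorithm we use the true labels, and call a pair $[u,v]$ good if $u=v$ and bad otherwise.

The slice at $x$ is $S(x)=\{i:x/2<w_i\le x\}$. The numbers $\alpha_k=W2^{-k}$, $k\ge0$, are called levels. Put
\[
\tau(x)=(x/\bar w)^{2-\beta},\qquad N(x)=\Lambda\tau(x)/x,\qquad \nu(x)=s^2x\,\tau(x).
\]
Up to constants, these are the share of the total weight carried by $S(x)$, the size of $S(x)$, and the average degree of $H$ inside $S(x)$. The critical degree is
\[
w^*=\min\{\wP,\wF,\wD\},\qquad
\wP=\bar w\,(s^2\bar w)^{-\frac1{3-\beta}},\quad
\wF=\bar w^{2-\beta}s^{8-5\beta},\quad
\wD=\Big(\frac{n^2\bar w^{2\beta-2}}{s}\Big)^{\frac1{2\beta-1}}.
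\]
Equivalently, for all $x>0$,
\begin{equation}\label{scales}
\nu(x)=(x/\wP)^{3-\beta},\qquad s^2x\,\tau(s^{-5})=x/\wF,\qquad \sqrt{sx}/N(x)=(x/\wD)^{\beta-1/2}.
\end{equation}
Since $\wF=\wP^{3-\beta}(s^{-5})^{\beta-2}$, the value $\wF$ always lies between $\wP$ and $s^{-5}$.

\subsection{Overview of the algorithm}
The three scales correspond to three ways of recognizing a user. Above $\wP$, common edges percolate inside a slice. Above $\wD$, a user is singled out by her degree, because degrees separate $S(x)$ into about $\sqrt{sx}$ classes. The scale $\wF$ comes from the degrees of her neighbors. If she has $m$ observed neighbors in $S(L)$, about $sm$ of them appear in both graphs. For two different users, about $m^2/\sqrt{sL}$ pairs of neighbors fall in the same class by chance. With $m$ slightly above $1/s$, the first count dominates once $L$ is slightly above $s^{-5}$. Having that many neighbors of that weight requires weight about $\wF$.

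Let $d_t$ denote degree in $G_t$, and let $\hat S_t(x)=\{u:sx/4\le d_t(u)\le2sx\}$. The algorithm has the following stages. A pair that conflicts with an earlier match is always discarded.

\smallskip\noindent
{\bf Stage 1 (degrees).} For every $j$ with $w_j\ge\ell\wD$, match the vertices of $j$-th largest degree in the two graphs.

\smallskip\noindent
{\bf Stage 2 (fingerprints).} For a level $\alpha$, define $L=L(\alpha)$ by $s^2\alpha\,\tau(L)=\ell^3$. Call $\alpha$ \emph{admissible} if $\ell^{10}s^{-5}\le L\le W/\ell$. The score of $[u,v]$ is the number of $G_1$-neighbors $y\in\hat S_1(L)$ of $u$ for which $v$ has a $G_2$-neighbor $z\in\hat S_2(L)$ with $|d_1(y)-d_2(z)|\le\ell\sqrt{sL}$. For every admissible $\alpha$, match the pairs of $\hat S_1(\alpha)\times\hat S_2(\alpha)$ with score at least $\ell^{5/2}$.

\smallskip\noindent
{\bf Stage 3 (search).} Let $A=\max\{15,3/(3-\beta)\}$. This stage is run only if
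\begin{equation}\label{window}
\ell^A\wP\le W<\ell^{14}s^{-5}.
\end{equation}
Let $x_0$ be the level in $(W/(2\ell),W/\ell]$ and put $h=\lceil\nu(x_0)/\sqrt\ell\rceil$. A partial injection from $\hat S_1(x_0)$ to $\hat S_2(x_0)$ is \emph{dense} if each vertex of its domain lies on at least $h$ edges of $G_1$ that it maps to edges of $G_2$. Match every pair that belongs to a dense injection.

\smallskip\noindent
{\bf Stage 4 (percolation).} Each matched pair $[y,z]$ gives one mark to every $[u,v]$ with $uy\in G_1$ and $vz\in G_2$. Put
\[
\xi=\Lambda^{-2}\sum_iw_i^2,\qquad
\hat\mu(u,v)=4\xi\,(d_1(u)+\ell^2)(d_2(v)+\ell^2),\qquad
r(\mu)=\min\{r\in\mathbb Z_{\ge1}:\mu^r/r!\le n^{-3}\}.
\]
While some pair of unmatched vertices has at least $r(\hat\mu(u,v))$ marks, match it.

\smallskip
Stages 1, 2 and 4 take polynomial time.

\section{Notation and preliminary results}

We write $f\lesssim g$ for $f=O(g)$ and $f\asymp g$ for $f=\Theta(g)$. Constants may depend on $\beta$, on the constants in \eqref{ass}, and on fixed parameters $\epsilon,\delta$. We take $n$ large. An event holds w.h.p.\ if it has probability $1-o(1)$.

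If $X$ is a sum of independent $[0,1]$-valued variables with mean $\mu$, then $\PP(X\le\mu/2)\le e^{-\mu/8}$ and $\PP(X\ge t)\le(e\mu/t)^t$. We call these the Chernoff bounds. For Bernoulli summands and integer $r$, also $\PP(X\ge r)\le\mu^r/r!$.

\begin{lemma}\label{lem:w}
We have $\theta:=\Lambda^{-1}\sum_iw_i\to1$ and $w_i-w_{i+1}\asymp w_i/N(w_i)$. For $\bar w\le x\le W$ we have $|S(x)|\asymp N(x)\gtrsim n^{(3-\beta)/2}$. For all $x>0$,
\begin{equation}\label{sums}
\sum_{w_i>x}w_i\lesssim\Lambda\tau(x),\qquad
\sum_{w_i\le x}w_i^2\lesssim\Lambda x\tau(x),\qquad
\xi\lesssim\frac{\tau(\sqrt\Lambda)}{\sqrt\Lambda}\le\frac{\tau(W)}W .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The identity $i+i_0=n(\kappa/w_i)^{\beta-1}\asymp N(w_i)$ gives the gaps and, since $\kappa<\bar w/2$, the slice sizes. Also $N(x)\ge N(\sqrt\Lambda)\gtrsim n^{(3-\beta)/2}$. Comparison with the integrals of $t^{-1/(\beta-1)}$ and $t^{-2/(\beta-1)}$ gives the first two bounds in \eqref{sums}, and gives $\theta\to1$ because $i_0=o(n)$. The third bound is the second at $x=\sqrt\Lambda$.
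\end{IEEEproof}

The mean of $d_t(i)$ is within $1$ of $\theta sw_i$. By Bernstein's inequality and a union bound, there is a constant $C_0$ for which the event
\[
\mathcal D=\big\{|d_t(i)-\theta sw_i|\le C_0(\sqrt{sw_i\ell}+\ell)\ \text{ for all } i \text{ and } t=1,2\big\}
\]
holds w.h.p. On $\mathcal D$, whenever $sx\ge\ell^2$,
\begin{equation}\label{sand}
S(x)\subseteq\hat S_t(x)\subseteq S^+(x):=\{i:x/5\le w_i\le3x\}.
\end{equation}
We use $\mathcal D$ only for deterministic comparisons, and never condition on it.

\section{Analysis of the algorithm}

This section proves the following two results.

\begin{theorem}\label{th:main}
Assume \eqref{ass}. W.h.p.\ the algorithm matches no bad pair and identifies every vertex of weight at least $\ell^Aw^*$. It runs in polynomial time unless \eqref{window} holds. Under \eqref{window}, Stage 3 can be replaced by a polynomial-time step that uses $\lceil\ell^2\Lambda/(sx_0)^2\rceil=O(\ell^4\Lambda/(sW)^2)$ seeds, chosen in $S(x_0)$ independently of the edges.
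\end{theorem}

\begin{theorem}\label{th:low}
Assume also that $\ell^A\wP\le W$ and $\wP\le n^{-\epsilon}\sqrt\Lambda$ for a fixed $\epsilon>0$. For each $\delta>0$ there is a constant $K$ such that w.h.p.\ the algorithm identifies at least a fraction $1-\delta$ of every slice $S(\alpha_k)$ with $\alpha_k\ge K\wP$. In particular, it identifies $\Omega\big(n(s^2\bar w)^{(\beta-1)/(3-\beta)}\big)$ vertices.
\end{theorem}

\subsection{Starting without seeds}

\begin{proposition}\label{pr:deg}
On $\mathcal D$, Stage 1 matches exactly the good pairs of weight at least $\ell\wD$.
\end{proposition}
\begin{IEEEproof}
Let $w_i\ge\ell\wD$ and $j>i$. By Lemma \ref{lem:w} and \eqref{scales},
\[
s(w_i-w_j)\gtrsim sw_i/N(w_i)\ge\ell^{3/2}\sqrt{sw_i},\qquad sw_i\ge N(w_i)^2\ge1 .
\]
This gap exceeds the deviations allowed by $\mathcal D$, so $d_t(i)>d_t(j)$ for $t=1,2$.
\end{IEEEproof}

\begin{proposition}\label{pr:fing}
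W.h.p., Stage 2 matches no bad pair, and identifies all of $S(\alpha)$ for every admissible $\alpha$.
\end{proposition}
\begin{IEEEproof}
Fix an admissible $\alpha$. By \eqref{ass}, $L\gg\bar w$. Hence $s\alpha\ge\ell^3$ and $sL\ge\ell^{10}$, and \eqref{sand} applies to both $\alpha$ and $L$.

Let $u\in S(\alpha)$. On $\mathcal D$, each $H$-neighbor $y\in S(L)$ of $u$ contributes to the score of $[u,u]$, with $z=y$. The number of these neighbors has mean $\asymp s^2\alpha\tau(L)=\ell^3$. It is therefore at least $\ell^{5/2}$ with probability $1-n^{-\omega(1)}$.

Now fix $u\ne v$ in $S^+(\alpha)$. Let $Z$ be the set of $G_2$-neighbors of $v$ in $S^+(L)$, and put
\[
Y=\{y\in S^+(L):|w_y-w_z|\le2\ell\sqrt{L/s}\ \text{ for some }z\in Z\}.
\]
On $\mathcal D$, every vertex counted in the score of $[u,v]$ lies in $Y$. So the score is at most $1+X$, where $X$ counts the $G_1$-neighbors of $u$ in $Y\setminus\{v\}$.

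By \eqref{sums} and the Chernoff bounds, $|Z|\lesssim s\alpha\tau(L)=\ell^3/s$ with probability $1-n^{-\omega(1)}$. By the gap estimate of Lemma \ref{lem:w}, each $z$ contributes $O(1+\ell N(L)/\sqrt{sL})$ vertices to $Y$. The set $Y$ depends only on edges at $v$. Given these edges, with $|Z|$ bounded as above, $X$ is a sum of independent indicators whose mean is at most a constant times
\[
\frac{\ell^3}{s}\Big(1+\frac{\ell N(L)}{\sqrt{sL}}\Big)\frac{s\alpha L}{\Lambda}
=\frac{\ell^3\alpha L}{\Lambda}+\frac{\ell^7}{s^2\sqrt{sL}}\le2\ell^2 .
\]
The last step uses both admissibility bounds and $\alpha W\le\Lambda$. Thus $1+X<\ell^{5/2}$ with probability $1-n^{-\omega(1)}$. A union bound over the pairs and the $O(\ell)$ admissible levels ends the proof.
\end{IEEEproof}

\begin{proposition}\label{pr:search}
Under \eqref{window}, we have $\nu(x_0)\gg\ell^2$, and w.h.p.\ Stage 3 matches no bad pair and identifies all of $S(x_0)$. With the seeds of Theorem \ref{th:main}, the same can be done in polynomial time.
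\end{proposition}
\begin{IEEEproof}
Since $\nu(W)\ge\ell^3$, we have $\nu(x_0)\gtrsim\ell^\beta\gg\ell^2$. As $\nu(\bar w)=O(1)$, it follows that $x_0\gg\bar w$ and $sx_0\ge\nu(x_0)$, so \eqref{sand} applies. W.h.p.\ the minimum degree of $H[S(x_0)]$ is $\gtrsim\nu(x_0)$, and then the identity on $S(x_0)$ is dense.

We next exclude bad pairs. Write $S^+=S^+(x_0)$. Inside $S^+$, edges of $G_t$ have probability at most $q=9sx_0^2/\Lambda$, and
\[
|S^+|q^2\lesssim\nu(x_0)x_0^2/\Lambda=o(h).
\]
Fix a partial injection $B$ on $S^+$ consisting of $d\ge1$ bad pairs. Extend it to an injection $\psi$ by fixing each vertex of $S^+$ that occurs in no pair of $B$. A dense injection whose bad pairs are exactly $B$ is a restriction of $\psi$. If one exists, the event $E_e=\{e\in G_1,\ \psi(e)\in G_2\}$ occurs for at least $hd/2$ of the at most $d|S^+|$ vertex pairs $e$ that meet the domain of $B$.

At most $d/2$ of these pairs satisfy $\psi(e)=e$. For the others, $\PP(E_e)\le q^2$, and $E_e$ shares a vertex pair only with $E_{\psi(e)}$ and $E_{\psi^{-1}(e)}$. So at least $j=\lceil(h-1)d/6\rceil$ events on disjoint sets of vertex pairs occur. This has probability at most
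\[
(d|S^+|q^2)^j/j!\le e^{-j}\le n^{-3d}.
\]
There are at most $n^{2d}$ choices of $B$, and $\sum_{d\ge1}n^{-d}=o(1)$.

In the seeded version, the number of seeds is $\lceil\ell^2N(x_0)/\nu(x_0)\rceil\le|S(x_0)|$. Match the pairs of $\hat S_1(x_0)\times\hat S_2(x_0)$ that receive at least $\ell^{3/2}$ marks from the seeds. The mean number of marks is $\asymp\ell^2$ for a good pair in $S(x_0)$, and is $\lesssim\ell^2x_0^2/\Lambda\le1$ for a bad pair in $S^+$. The Chernoff bounds and a union bound give the claim.
\end{IEEEproof}

\subsection{Percolation through the slices}

\begin{proposition}\label{pr:perc}
W.h.p., Stage 4 matches no bad pair. Moreover, let $x=o(W)$ be a level with $\nu(x)\ge\ell^{3/2}$. W.h.p., if $S(x)$ is identified before Stage 4, then every slice $S(\alpha_k)$ with $\nu(\alpha_k)\ge\ell^{3/2}$ is identified at the end.
\end{proposition}
\begin{IEEEproof}
For $u\ne v$, let $X_{uv}$ count the vertices $z$ with $uz\in G_1$ and $vz\in G_2$. It is a sum of independent indicators with mean at most $\mu_{uv}=s^2w_uw_v\xi$. Hence w.h.p.\ $X_{uv}<r(\mu_{uv})$ for all $u\ne v$. On $\mathcal D$ we have $\hat\mu(u,v)\ge\mu_{uv}$, and $r$ is nondecreasing. As long as all matched pairs are good, $[u,v]$ has at most $X_{uv}$ marks. The earlier stages make no error w.h.p., so there is no first bad match. In particular, no good pair is ever blocked.

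On $\mathcal D$, the bounds \eqref{sums} give
\begin{equation}\label{muhat}
\hat\mu(u,u)\lesssim\xi\ell^4+\xi s^2w_u^2\lesssim\ell^4n^{-1/2}+\nu(w_u)\big(w_u/\sqrt\Lambda\big)^{\beta-1},
\end{equation}
and also $\xi s^2w_u^2\lesssim s^2w_u\tau(W)$. Since $r(\mu)\le\lceil e^2\mu+3\ell\rceil$, the threshold of $[u,u]$ is $O(\ell+s^2w_u\tau(W))$.

Consider a level $\alpha\le x$ with $\nu(\alpha)\ge\ell^{3/2}$, which forces $\alpha\gg\bar w$, and a vertex $u$ with $w_u>\alpha/4$. Then $s^2w_u\tau(\alpha)\ge\ell^{3/2}/4$. By the Chernoff bounds, w.h.p.\ for all such $\alpha$ and $u$, the vertex $u$ has $\gtrsim s^2w_u\tau(\alpha)$ $H$-neighbors in $S(\alpha)$. This exceeds its threshold, because $\tau(W)/\tau(\alpha)\le(x/W)^{\beta-2}\to0$. So once $S(\alpha)$ is identified, every vertex heavier than $\alpha/4$ is identified too. Apply this to $\alpha=x,x/2,\dots$ in turn.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
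By Propositions \ref{pr:deg}--\ref{pr:perc}, w.h.p.\ there is no error and all weights above $\ell\wD$ are identified. It remains to identify the vertices of weight at least $\ell^A\min\{\wP,\wF\}$. We may assume that this value is at most $W$.

If \eqref{window} holds, then $\wP<s^{-5}$, so $\wP<\wF$. Proposition \ref{pr:search}, followed by Proposition \ref{pr:perc} with $x=x_0$, gives the claim.

Suppose that \eqref{window} fails. If $\wF\le\wP$, then $s^{-5}\le\wF\le\ell^{-A}W$. If $\wP<\wF$, then $\wF<s^{-5}\le\ell^{-14}W$. In both cases $W\ge\ell^{14}\max\{s^{-5},\wF\}$. The definition of $L(\alpha)$ gives
\[
\big(s^5L(\alpha)\big)^{\beta-2}=\frac{\alpha}{\ell^3\wF},\qquad
\Big(\frac{L(\alpha)}{\alpha}\Big)^{\beta-2}=\frac{\nu(\alpha)}{\ell^3}.
\]
Let $\alpha'$ be the smallest level that is at least $\ell^{3+10(\beta-2)}\wF$. Then $\alpha'\le2W/\ell$. The first identity gives $\ell^{10}s^{-5}\le L(\alpha')\lesssim\ell^{10}s^{-5}$, so $\alpha'$ is admissible. By the second, every level $\alpha\ge\alpha'$ with $\nu(\alpha)\le\ell^2$ has $L(\alpha)\le\alpha/\ell$, and so is admissible too. Stage 2 identifies all these slices.

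Any vertex still to be identified lies in a slice $S(\alpha_k)$ with $\nu(\alpha_k)>\ell^2$. If such a slice exists, then $\nu(W)>\ell^2$. Let $x$ be the smallest level with $x\ge\alpha'$ and $\nu(x)\ge\ell^{3/2}$. Either $x=\alpha'$ or $\nu(x)<2\ell^{3/2}$. In both cases $x$ is admissible and $x=o(W)$, so Proposition \ref{pr:perc} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:low}]
We may take $\epsilon\le1/3$ and $\delta\le1/2$. Here $\nu(W)\ge\ell^3$, so the preceding proof identifies every slice $S(\alpha_k)$ with $\nu(\alpha_k)\ge\ell^{3/2}$. Let $k_0$ index the last of them. In the lower slices, \eqref{muhat} gives $\hat\mu(u,u)\le n^{-\epsilon}$, since $\beta-1>1$. The thresholds of good pairs there are at most $r_0=\lceil3/\epsilon\rceil$.

Set $T_{k_0}=S(\alpha_{k_0})$. Let $T_{k+1}$ consist of the vertices of $S(\alpha_{k+1})$ with at least $r_0$ $H$-neighbors in $T_k$. By induction, all these sets are identified. The set $T_k$ depends only on edges among vertices heavier than $\alpha_{k+1}$. Given $T_k$ with $|T_k|\ge|S(\alpha_k)|/2$, the vertices of $S(\alpha_{k+1})$ therefore have independent numbers of $H$-neighbors in $T_k$, each with mean $\gtrsim\nu(\alpha_{k+1})$.

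Choose $K$ so large that $K\wP\ge\bar w$, and that for $\alpha_{k+1}\ge K\wP$ each vertex of $S(\alpha_{k+1})$ joins $T_{k+1}$ with probability at least $1-\delta/2$. By Hoeffding's inequality, $|T_{k+1}|\ge(1-\delta)|S(\alpha_{k+1})|$ except with probability $e^{-\Omega(N(W))}$. Sum over the $O(\ell)$ levels. The lowest of these slices has size $\asymp N(\wP)=n(s^2\bar w)^{(\beta-1)/(3-\beta)}$.
\end{IEEEproof}

\begin{corollary}\label{cor:linear}
Assume \eqref{ass}, $s^2\bar w=\Theta(1)$ and $W\ge\ell^{A+1}s^{-5}$. Then w.h.p.\ the algorithm identifies $\Theta(n)$ vertices in polynomial time, with no seeds and no errors.
\end{corollary}
\begin{IEEEproof}
Condition \eqref{window} fails, and $\wP\asymp s^{-2}\le W^{2/5}\le\Lambda^{1/5}$. Theorems \ref{th:main} and \ref{th:low} apply.
\end{IEEEproof}

The corollary covers the setting of \cite{CGL}, where $s$ and $\bar w$ are constant and $W\asymp\sqrt n$. It also covers $s=n^{-a}$, $\bar w=n^{2a}$, $W=n^{1/2+a}$ for every $0\le a<1/8$.

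\section{Anonymity below the critical degree}

\begin{theorem}\label{th:conv}
Assume \eqref{ass}, and let $\bar w\le x\le W$ satisfy
\[
x=o(\wP),\qquad x\le\ell^{-14}\min\{\wF,\wD\}.
\]
Fix $\delta>0$ and any family of at most $2^{N(x)}$ estimators. W.h.p., each of them identifies fewer than $\delta|S(x)|$ vertices of $S(x)$.
\end{theorem}

The family accounts for $\lfloor N(x)\rfloor$ bits of arbitrary side information. For instance, the attacker may be given $\lfloor N(x)/(2\lceil\log_2n\rceil)\rfloor$ seeds, selected with full knowledge of the graphs and of the true matching.

\subsection{Plain components and colors}
Write $U=S(x)$ and $N=N(x)$. Call a vertex \emph{light} if its weight is at most $L_0=\min\{x/2,\ell^{-6}s^{-5}\}$. Let $V'$ be the union of $U$ and the light vertices. The hypotheses give $1\lesssim x\lesssim\ell^{-14}s^{-7}$. Together with \eqref{scales}, this yields
\begin{equation}\label{small}
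s\lesssim\ell^{-2},\qquad \nu(x)\to0,\qquad
s^2x\,\tau(L_0)\le2\nu(x)+\ell^6x/\wF\to0,\qquad \sqrt{sx}\le\ell^{-14}N .
\end{equation}
A tree is \emph{plain} if it lies in $V'$ and has at most one vertex in $U$. Single vertices are allowed. Let $R$ be the set of vertices whose component in $H$ is a plain tree.

\begin{lemma}\label{lem:plain}
W.h.p., $|U\setminus R|\le\delta|U|/2$.
\end{lemma}
\begin{IEEEproof}
Let $\eta=s^2\sum_{v\in V'}w_v^2/\Lambda$. By \eqref{sums}, $\eta\lesssim\nu(x)\to0$. The expected number of cycles in $H[V']$ is at most $\sum_{k\ge3}\eta^k=o(1)$. If there are none and $u\in U\setminus R$, then some path of $H$ whose inner vertices are light joins $u$ to another non-light vertex. The expected number of such paths is at most
\[
\frac{s^2w_u}{\Lambda}\sum_{w_j>L_0}w_j\ \sum_{k\ge0}\eta^k\lesssim s^2x\,\tau(L_0)=o(1).
\]
Markov's inequality concludes.
\end{IEEEproof}

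We would like to permute vertices of equal weight, but the weights are distinct. So we group them. For each $y\in\{x,L_0,L_0/2,L_0/4,\dots\}$, put $\Delta_y=\ell(1+\sqrt{sy})$ and cut $(y/2,y]$ into $\lceil\Delta_y\rceil$ intervals of equal length. The vertices with weights in one interval form a \emph{cell} of scale $y$. Only $O(\ell)$ scales have nonempty cells. For $v\in V'$, let $z_v$ be the left end of its interval. For $v\notin V'$, put $z_v=w_v$.

A \emph{configuration} $w'$ gives each $v\in V'$ one of the original weights of its cell, and leaves the other weights unchanged. Thus $w_v/2\le w'_v\le\min\{2w_v,W\}$. Let $\PP_{w'}$ be the law of $(G_1,G_2,\pi_1,\pi_2)$ with edge probabilities $w'_iw'_j/\Lambda$. The sets $U,V'$, the cells and the numbers $z_v,\theta$ stay as defined from $w$. The \emph{colors} of $w'$ are its distinct values on $V'$. We call $w'$ \emph{coarse} if it takes at most $\lceil2\log_2n\rceil+1$ values on each cell. Then the light vertices use at most $M_0\lesssim\ell^3+\ell^2\sqrt{sL_0}$ colors, and $V'$ uses at most $M\lesssim\ell^3+\ell^2\sqrt{sx}$. By \eqref{small} and Lemma \ref{lem:w},
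\begin{equation}\label{colors}
s^2M_0\to0,\qquad M=o(N).
\end{equation}
The number of nonempty cells is $o(N)$ for the same reason.

Put $m=\lceil\delta|U|/2\rceil$. Let $\mathcal B$ be the event that some estimator of the family identifies at least $m$ vertices of $U\cap R$.

\begin{proposition}\label{pr:coarse}
Uniformly over coarse configurations, $\PP_{w'}(\mathcal B)\le e^{-\omega(N)}$.
\end{proposition}

\begin{proposition}\label{pr:transfer}
The bound of Proposition \ref{pr:coarse} implies $\PP_w(\mathcal B)\to0$.
\end{proposition}

Theorem \ref{th:conv} follows from these propositions and Lemma \ref{lem:plain}. We prove the first now and the second in the Appendix.

\subsection{Proof of Proposition \ref{pr:coarse}}
The factor $2^N$ is absorbed by $e^{-\omega(N)}$, so it suffices to treat one estimator. In this proof $p_e$ and $\eta$ are computed from $w'$. We still have $\eta\to0$.

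\emph{Step 1: conditioning.} Condition on the set $R$. This imposes three conditions on disjoint sets of vertex pairs:
\begin{itemize}
\item all components of $H[R]$ are plain trees (call this event $\mathcal F$);
\item no edge of $H$ joins $R$ to its complement;
\item no component of $H[R^c]$ is a plain tree.
\end{itemize}
The three sets of pairs therefore remain independent. We call the pairs of the first two sets \emph{inner} and \emph{crossing}.

Let $P_{\mathcal F}$ be the probability of $\mathcal F$ under the unconditioned law, for this fixed set $R$. The event $\mathcal F$ says that $H[R]$ contains no cycle and no path between two vertices of $U$. The expected number of these subgraphs is at most
\[
\sum_{k\ge3}\eta^k+\frac{s^2}{\Lambda}\Big(\sum_{u\in U}w'_u\Big)^2\sum_{k\ge0}\eta^k\lesssim\eta|U|=o(N).
\]
Each is present with probability at most $1/2$. Decreasing events are positively correlated under a product measure (Harris' inequality), and $1-t\ge e^{-2t}$ on $[0,1/2]$. Hence $P_{\mathcal F}\ge e^{-o(N)}$.

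Let $\Gamma$ be the group of permutations that preserve $w'$ and fix every vertex outside $R$. We may write $\pi_2=\pi_2'\sigma$, where $\pi_2'$ is uniform, $\sigma$ is uniform on $\Gamma$, and both are independent of everything else. Condition also on $\pi_1,\pi_2',G_1[R^c]$ and $G_2[R^c]$. The remaining data are the edge indicators $a_e$ of $G_1$ and $b_e$ of $\sigma G_2$ on inner and crossing pairs. From them the estimator produces a partial map $\hat\sigma$, and it identifies $i$ exactly when $\hat\sigma(i)=\sigma(i)$.

\emph{Step 2: a second moment.} For an inner pair $e$, consider the unconditioned joint law of its two edge indicators. For a crossing pair, consider that law given $e\notin H$. Let $q_e$ be the common marginal mean and $\phi_e(t)=(t-q_e)/\sqrt{q_e(1-q_e)}$. The density of the joint law with respect to the product of its marginals is
\[
\lambda_e(a,b)=1+\rho_e\phi_e(a)\phi_e(b).
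\]
For inner pairs, $q_e=sp_e$, $\rho_e=s(1-p_e)/(1-sp_e)\in[0,s]$ and $\lambda_e(1,1)=1/p_e$. For crossing pairs, $q_e\le sp_e$ and $|\rho_e|=q_e/(1-q_e)\le2sp_e$.

Under the reference measure $Q$, let all $a_e,b_e$ be independent Bernoulli variables with means $q_e$. These parameters are $\Gamma$-invariant. So, given $\sigma$, the data have $Q$-density
\[
D_\sigma=P_{\mathcal F}^{-1}\,\mathbf 1_{\mathcal F_\sigma}\prod_e\lambda_e(a_e,b_{\sigma e}),
\]
where $\mathcal F_\sigma$ says that the inner pairs with $a_e=b_{\sigma e}=1$ form a forest of plain trees.

Take $\sigma,\sigma'\in\Gamma$ and put $\gamma=\sigma^{-1}\sigma'$. Relabeling $b$ by $\sigma$ and dropping one indicator gives
\[
\EE_Q[D_\sigma D_{\sigma'}]\le P_{\mathcal F}^{-2}\,\EE_Q\Big[\mathbf 1_{\mathcal F_{\rm id}}\prod_OX_O\Big],\qquad
X_O=\prod_{e\in O}\lambda_e(a_e,b_e)\lambda_e(a_e,b_{\gamma e}),
\]
where $O$ runs over the orbits of $\gamma$ on inner and crossing pairs. The $X_O$ are nonnegative and independent. Along an orbit, $p_e$ and $\rho_e$ take constant values $p_O$ and $\rho_O$. When $X_O$ is expanded, only the empty term and the full term have nonzero mean, so $\EE_QX_O=1+\rho_O^{2|O|}$.

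The crossing orbits contribute at most $\exp(\sum_{e\text{ crossing}}\rho_e^2)$. By \eqref{sums}, this exponent is $\lesssim\eta\Lambda\xi\lesssim\eta N(W)=o(N)$.

Call an inner orbit \emph{full} if $a_e=b_e=1$ for all $e\in O$. Then
\[
\EE_Q[X_O;\,O\text{ full}]=(sp_O)^{2|O|}p_O^{-2|O|}=s^{2|O|},\qquad
\EE_Q[X_O;\,O\text{ not full}]=1+\rho_O^{2|O|}-s^{2|O|}\le1 .
\]
On $\mathcal F_{\rm id}$, the union of the full orbits is a $\gamma$-invariant forest of plain trees. Summing over its possible values yields
\begin{equation}\label{second}
\EE_Q[D_\sigma D_{\sigma'}]\le e^{o(N)}\sum_{J:\ \gamma J=J}s^{2|J|}.
\end{equation}
Here and below, $J$ ranges over forests of plain trees with vertex set $R$, and $|J|$ counts edges.

\emph{Step 3: counting forests.} For $I\subseteq U\cap R$ of size $m$, let $P_I$ be the conditional probability that $\hat\sigma=\sigma$ on $I$. Let $\sigma,\sigma'$ be independent and uniform on $\Gamma$. By Cauchy--Schwarz,
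\[
P_I^2\le\EE_Q\Big[\big(\EE_\sigma[D_\sigma\mathbf 1\{\sigma=\hat\sigma\text{ on }I\}]\big)^2\Big]
\le\EE_{\sigma,\sigma'}\big[\mathbf 1\{\sigma=\sigma'\text{ on }I\}\,\EE_Q[D_\sigma D_{\sigma'}]\big].
\]
Sum over $I$ and use \eqref{second}. With $\mathbf u$ ranging over ordered $m$-tuples of distinct vertices of $U\cap R$, and $\gamma$ uniform on $\Gamma$, we get
\begin{equation}\label{burn}
\sum_IP_I^2\le\frac{e^{o(N)}}{m!}\sum_{(J,\mathbf u)}s^{2|J|}\,\PP\big(\gamma\text{ fixes }(J,\mathbf u)\big).
\end{equation}
The last probability is the reciprocal of the size of the $\Gamma$-orbit of $(J,\mathbf u)$. So the sum on the right counts each $\Gamma$-orbit once, with weight $s^{2|J|}$.

A plain tree contains at most one vertex of $U$, which is recognizable by its color. The entries of $\mathbf u$ thus lie in distinct components of $J$. An orbit is determined by the ordered list of the colored isomorphism types of these $m$ components, together with the multiset of types of the other components that have an edge. Indeed, these data also fix the number of remaining isolated vertices of each color.

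Let $Z=\sum_Ts^{2|T|}$, summed over all types of colored plain trees. Root each tree at its vertex in $U$ if it has one, and anywhere otherwise. Every non-root vertex is light, and there are at most $4^j$ rooted trees with $j$ edges. By \eqref{colors},
\[
Z\le M\sum_{j\ge0}(4s^2M_0)^j\le2M=o(N).
\]
The sum on the right of \eqref{burn} is at most $Z^m\prod_{T:|T|\ge1}(1-s^{2|T|})^{-1}\le Z^me^{2Z}$. Since $m\asymp N$,
\[
\Big(\sum_IP_I\Big)^2\le2^{|U|}\sum_IP_I^2\le e^{O(N)}(eZ/m)^m=e^{-\omega(N)}.
\]
All bounds are uniform in $w'$ and in the conditioning. This proves the proposition.\hfill$\blacksquare$

\subsection{The critical exponent at constant average degree}

\begin{corollary}
Let $\bar w$ be constant, $\sqrt n\lesssim W\le\sqrt\Lambda$, and $s=n^{-a}$ with $a>0$ fixed. Put
\[
\chi=\min\Big\{\frac{2a}{3-\beta},\ (5\beta-8)a,\ \frac{2+a}{2\beta-1}\Big\},
\]
and fix $\epsilon>0$. W.h.p.\ all vertices of weight at least $n^{\chi+\epsilon}$ are identified without seeds or errors, in polynomial time if $a<1/10$ or $\beta\ge13/5$. If $\bar w\le x\le\min\{W,n^{\chi-\epsilon}\}$, any estimator identifies w.h.p.\ only a vanishing fraction of $S(x)$. Finally, $\chi<1/2$ if and only if $a<\max\{(3-\beta)/4,\ \beta-5/2\}$.
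\end{corollary}
\begin{IEEEproof}
We have $w^*\asymp n^\chi$, so Theorems \ref{th:main} and \ref{th:conv} apply. Condition \eqref{window} fails if $a<1/10$. It also fails if $\beta\ge13/5$, since then $\wP\gtrsim s^{-5}$ and $A\ge15$. The three terms of $\chi$ are below $1/2$ exactly when $a$ is below $(3-\beta)/4$, $1/(10\beta-16)$ and $\beta-5/2$, respectively. The second of these values is at most the first for $\beta\le13/5$, and at most the third for $\beta\ge13/5$.
\end{IEEEproof}

\section{Conclusions}
In the scale-free model \eqref{ass}, the degree at which users lose their anonymity is $w^*$ up to logarithmic factors, and an attacker needs no seeds to reach it. Three questions remain. We do not know whether polynomial time is possible without seeds in the window \eqref{window}, and we prove no computational lower bound there. The logarithmic factors have not been optimized. Finally, the converse bounds the fraction of a slice that can be identified, and does not exclude a few exceptional users of lower degree.

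\appendix[Reduction to coarse configurations]
We prove Proposition \ref{pr:transfer}. The union $G_1\cup G_2$ has independent edges with probabilities $\tilde sp_{ij}$, where $\tilde s=2s-s^2\to0$. Given the union, the law of $(G_1,G_2,\pi_1,\pi_2)$ does not depend on the weights. Write $d(v)$ and $\sim$ for degree and adjacency in the union.

Let $\mathcal T$ be the event that every $v\in V'$, with $y$ the scale of its cell, satisfies
\[
|d(v)-\tilde s\theta z_v|\le C_1\Delta_y,\qquad \sum_{j\sim v}sz_vz_j/\Lambda\le\ell .
\]
For a large constant $C_1$ we have $\PP_w(\mathcal T)\to1$. The first condition follows from Bernstein's inequality and $s|w_v-z_v|\le\sqrt{sy}$. The second concerns a sum of independent $[0,1]$-valued variables with mean $\lesssim s^2x^2\xi\lesssim\nu(x)\to0$, so the Chernoff bounds apply. It thus suffices to show $\PP_w(\mathcal E)\to0$ for $\mathcal E=\mathcal B\cap\mathcal T$.

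We use two mixtures of the laws $\PP_{w'}$. Under $\PP_0$, the weights are permuted uniformly within each cell. Under $\PP_1$, each vertex of $V'$ independently draws a uniform weight from its cell. If $\varphi$ permutes vertices within cells, the map
\[
(G_1,G_2,\pi_1,\pi_2)\mapsto(\varphi G_1,\varphi G_2,\pi_1\varphi^{-1},\pi_2\varphi^{-1})
\]
preserves the observed graphs and the event $\mathcal E$. It carries $\PP_w$ to $\PP_{w\circ\varphi^{-1}}$. Hence $\PP_w(\mathcal E)=\PP_0(\mathcal E)$.

\begin{lemma}\label{lem:kl}
${\rm KL}(\PP_0\|\PP_1)=o(N)$.
\end{lemma}
\begin{IEEEproof}
The divergence of a Bernoulli law of mean $p$ from one of mean $q$ is at most $(p-q)^2/(q(1-q))$. Summing over the pairs of the union graph gives, for any two configurations,
\[
{\rm KL}(\PP_{w'}\|\PP_{w''})\lesssim s\sum_{v\in V'}(w'_v-w''_v)^2/w_v .
\]
Consider a cell of scale $y$ with weights $t_1>\dots>t_c$. Its interval has length $g\le y/(2\Delta_y)$. By Lemma \ref{lem:w}, consecutive gaps in the cell are within a constant factor of each other, so each is $O(g/c)$.

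Let $X_1\le\dots\le X_c$ be the order statistics of $c$ independent uniform elements of $[c]$. Order the vertices of the cell uniformly at random, and give the $j$-th one the weights $w'=t_j$ and $w''=t_{X_j}$. Doing so independently in all cells couples the weights of $\PP_0$ and $\PP_1$.

We can write $X_j=\lceil cB_j\rceil$, where $B_j$ is a Beta variable with mean $j/(c+1)$ and variance at most $1/c$. Thus $\EE(X_j-j)^2\lesssim c$. The expected contribution of the cell to the bound above is $\lesssim(s/y)\,c^2(g/c)^2\le1$. There are $o(N)$ cells, and the divergence is jointly convex.
\end{IEEEproof}

\begin{lemma}\label{lem:mm}
$\PP_1(\mathcal E)\le e^{-\omega(N)}$.
\end{lemma}
\begin{IEEEproof}
Let $k=\lceil2\log_2n\rceil$. By Carath\'eodory's theorem in $\mathbb R^k$, each cell has a law, supported on at most $k+1$ of its weights, whose first $k$ moments equal those of the uniform law on its weights. We switch the vertices of $V'$ to these laws one at a time, keeping all weights independent. After the last switch the configuration is coarse.

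Consider the switch at a vertex $v$ of scale $y$. The sum $\sum_{j\ne v}w'_j$ has mean $\theta\Lambda-O(x)$, because first moments are preserved. The squared ranges of its terms add up to $O(\Lambda/(s\ell^2))$. By Hoeffding's inequality, it is within $\Lambda/\sqrt{sx}$ of its mean except with probability
\[
2e^{-\Omega(\ell^2\Lambda/x)}\le e^{-\Omega(\ell^2N)}.
\]
Fix weights $(w'_j)_{j\ne v}$ for which it is, and put $q_j=\tilde sz_vw'_j/\Lambda\le2s$. Since $y\le x$,
\begin{equation}\label{qs}
\sum_{j\ne v}q_j=\tilde s\theta z_v+O(1+\sqrt{sy}),\qquad \sum_{j\ne v}q_j^2\lesssim s^2x^2\xi=o(1).
\end{equation}

Fix also an outcome $(G_1,G_2,\pi_1,\pi_2)\in\mathcal T$. Its probability when $w'_v=z_v(1+\zeta)$ is a polynomial $f(\zeta)$ with $f(0)>0$, and
\[
\frac{f(\zeta)}{f(0)}=(1+\zeta)^{d(v)}\prod_{j\not\sim v,\ j\ne v}\Big(1-\frac{\zeta q_j}{1-q_j}\Big).
\]
For complex $|\zeta|\le2/\Delta_y$, the logarithm of this ratio is
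\[
\zeta\Big(d(v)-\sum_{j\ne v}q_j+\sum_{j\sim v}q_j\Big)+O\Big(|\zeta|^2d(v)+|\zeta|\sum_{j\ne v}q_j^2\Big).
\]
By $\mathcal T$ and \eqref{qs}, the first bracket is $O(\Delta_y)$ and $d(v)=O(\Delta_y^2)$. So the logarithm has modulus at most a constant $C$ on this disc.

The weights of the cell correspond to real $\zeta\in[0,1/\Delta_y]$. On this interval $f\ge e^{-C}f(0)$. By Cauchy's estimates, $f$ differs there from its Taylor polynomial of degree $k$ by at most $e^C2^{-k}f(0)$. That polynomial has the same mean under the two laws of $w'_v$. Hence the ratio of the two means of $f$ is at most $1+2e^{2C}2^{-k}\le1+1/n$.

Summing over the outcomes in $\mathcal E$ and averaging over the other weights gives
\[
\PP_{\rm before}(\mathcal E)\le(1+1/n)\,\PP_{\rm after}(\mathcal E)+e^{-\Omega(\ell^2N)}.
\]
There are at most $n$ switches. By Proposition \ref{pr:coarse}, $\PP_1(\mathcal E)\le e\,(e^{-\omega(N)}+ne^{-\Omega(\ell^2N)})=e^{-\omega(N)}$.
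\end{IEEEproof}

Finally, the data-processing inequality applied to the indicator of $\mathcal E$ gives
\[
\PP_0(\mathcal E)\le\frac{{\rm KL}(\PP_0\|\PP_1)+\log2}{\log(1/\PP_1(\mathcal E))},
\]
which tends to zero by Lemmas \ref{lem:kl} and \ref{lem:mm}. This proves Proposition \ref{pr:transfer}.\hfill$\blacksquare$

\end{document}
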